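# Choosing the IRI Constructors in Relational to RDF Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relational to RDF data exchange, IRI constructors are normally given and one asks whether every source instance has a solution. We ask whether they can be *chosen* so that this holds. We consider fully-typed constant-free mappings, source functional dependencies, deterministic ShEx schemas, and constructors that have disjoint ranges but need not be injective. We study two problems: 1) *uniform realizability*, where one choice must serve all source instances, and 2) *instance-wise realizability*, where the choice may depend on the instance. If a uniform choice exists, there is a finest one, and it consists of templates that select arguments up to a permutation group. Every such template is forced by some mapping. We classify both problems for every fixed ShEx schema. The first is in PTIME, PSPACE-complete, or EXPTIME-complete, depending on the longest chain of single-valued properties that ends in a literal. The second is undecidable as soon as such a chain has length two, and is in PTIME otherwise.

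## 1 Introduction

*IRI constructors* are the functions that name the nodes of an RDF graph exported from a relational database. Boneva, Lozano, and Staworko [4] include them in a *data exchange setting*, together with a source schema, a target *Shape Expression* (ShEx) schema, and source-to-target tuple generating dependencies (st-tgds). The setting is *consistent* if every source instance has a solution. They prove that a fully-typed setting is consistent exactly when it is *key-covered*, and they leave the design of the constructors to entity matching.

Entity matching, however, gives the same IRI to different identifiers. The definitions of [4] allow this, but the proof of the characterization uses injectivity. Merging two identifiers can remove a conflict between two objects of a property, and it can create a conflict between the properties of the merged node. In the present paper, we ask when some choice of constructors makes a setting consistent, and what these constructors look like.

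**Example 1.** A transport company stores its bus lines with their terminals in $\mathit{Line}(\underline{l},a,b)$, and distances in $\mathit{Dist}(\underline{a,b},k)$, with keys underlined. A partner expects data that satisfies

$$\mathsf{TLine}\to\{\mathsf{route}::\mathsf{TRoute}^{1}\},\qquad \mathsf{TRoute}\to\{\mathsf{length}::\mathit{Lit}^{1}\}.$$

The mapping exports both directions of each line, and exports a distance when it is the same both ways. We write triples as arrows and omit the types.

$$\begin{aligned}
\mathit{Line}(l,a,b)&\Rightarrow \mathit{line}(l)\xrightarrow{\mathsf{route}}\mathit{rt}(a,b)\\
\mathit{Line}(l,a,b)&\Rightarrow \mathit{line}(l)\xrightarrow{\mathsf{route}}\mathit{rt}(b,a)\\
\mathit{Dist}(a,b,k)\wedge \mathit{Dist}(b,a,k)&\Rightarrow \mathit{rt}(a,b)\xrightarrow{\mathsf{length}}k
\end{aligned}$$

If $\mathit{rt}$ is injective, a line can get two routes. If $\mathit{rt}$ ignores an argument, a route can get two lengths. If $\mathit{line}$ is injective and $\mathit{rt}$ sorts its arguments before writing them into the IRI, the setting is consistent. ∎

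The question has two readings. If an identifier must keep its IRI whatever happens to the database, one choice must serve all instances. If entity matching is rerun at each export, the choice may depend on the instance. Our contributions, all for fully-typed constant-free st-tgds and constructors with disjoint ranges, are:

- a normal form. If any constructors serve all instances, even non-computable ones, then *symmetric templates* do. Every symmetric template is needed for some mapping (Theorem 1).
- a polynomial algorithm that finds ordinary templates whenever they suffice, and three classes of mappings for which nothing else is needed (Theorem 2).
- the complexity of the first reading for every fixed ShEx schema, with and without source dependencies (Theorem 3).
- the decidability border of the second reading. It is undecidable already for the target schema of the running example of [4], one keyed source table, and two unary constructors (Theorem 4).

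**Related Work.** *Consistency.* The framework comes from [4], and [5] treats mappings that are not fully typed. Bonifati, Murlak, and Ramusat [6] study consistency of property graph transformations with a fixed injective Skolem function. These works test given constructors. To our knowledge, the existence of suitable constructors has not been studied.

*Value Invention, Entity Resolution.* R2RML [11] builds IRIs from templates over chosen columns. Equivalence of queries with given Skolem terms is studied in [7]. Second-order tgds [13] quantify their functions existentially, and the chase of [2] decides whether one given instance has a solution under target constraints. Our second problem is a version of that question for all instances at once. Recent work on entity resolution in ontology-based data access [15] limits the propagation of merges by an acyclicity condition that resembles our finite depth.

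*Techniques.* The normal form rests on the representation of nominal sets [3]. The use of transitivity as an AND gate goes back to the PTIME-hardness of unification [12], and undirected simulation of deterministic machines to [14]. One upper bound views unification as bidirected Dyck reachability, as in [10]. Recursion combined with functional dependencies is a known source of undecidability [1, 8]. In our case the st-tgds are not recursive and the schema need not be, since the transitivity of equality between IRIs supplies the recursion.

**Organization.** Section 2 fixes the notation. Section 3 defines the two problems and restates them in terms of equivalence relations. Section 4 describes the constructors. Sections 5 and 6 classify the two problems, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Relational Databases.** We fix a countably infinite set $C$ of *constants*, the non-null literals. A *relational schema* $\mathbf R$ is a relational signature with a set of functional dependencies (fds) $R:X\to Y$, where $X$ may be empty. An *instance* is a finite set of facts over $C$, and it is *valid* if it satisfies the fds. A *match* of a conjunction of atoms $\varphi$ in $I$ is an assignment $h$ with $h(\varphi)\subseteq I$.

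The chase of $\varphi$ with the fds runs in polynomial time. It identifies exactly the variables that are equal in all matches in valid instances. Replacing the remaining variables by distinct constants gives a valid instance.

**Shape Expression Schemas.** As in [4], a schema $\mathbf S=(\mathcal T,\delta)$ assigns to each type $T\in\mathcal T$ a finite set of constraints $p::T'^{\mu}$, where $T'\in\mathcal T\cup\{\mathit{Lit}\}$ and $\mu\in\{1,?,*,+\}$. It is *deterministic*: $\delta(T)$ has at most one constraint per predicate. A typed graph satisfies this constraint if, for each node of type $T$, all $p$-successors have type $T'$ and their number agrees with $\mu$. The constraint is *functional* if $\mu\in\{1,?\}$.

The *functional graph* of $\mathbf S$ has an edge $T\xrightarrow{p}T'$ for each functional constraint $p::T'^\mu$ in $\delta(T)$, and keeps only the vertices from which $\mathit{Lit}$ is reachable. Paths may repeat vertices. The *depth* of $\mathbf S$ is the supremum of the lengths of the paths that end in $\mathit{Lit}$. The schema is *branching* if some vertex has two outgoing edges that stay in its strongly connected component. A branching schema has infinite depth.

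**Specifications.** A *specification* $\mathcal M=(\mathbf R,\mathbf S,\Sigma_{\mathrm{st}},\mathcal F)$ is a fully-typed setting of [4] without the interpretation of its constructors $\mathcal F$. Each constructor has a single type. Each st-tgd, or *rule*, has the form

$$\varphi\Rightarrow \mathit{Triple}(s,p,o)\wedge T(s)\wedge T'(o),\qquad\text{written}\quad \varphi\Rightarrow s\xrightarrow{p}o.$$

Here $s=f(\mathbf x)$ with $f$ of type $T$. The object $o$ is either $g(\mathbf z)$ with $g$ of type $T'$, or a variable, and then $T'=\mathit{Lit}$. Some constraint $p::T'^\mu$ belongs to $\delta(T)$, and the rule is *functional* if this constraint is. The body $\varphi$ is a conjunction of source atoms containing all variables of the head. Variables may repeat in atoms and terms, and **rules contain no constants**. Two functional rules, possibly equal, are *contentious* if they have the same subject constructor and the same predicate.

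An *interpretation* $F$ gives each $n$-ary constructor a function $C^n\to\mathbf{Iri}$, and distinct constructors have disjoint ranges. A *solution for $I$ under $F$* is a finite typed graph that satisfies $\mathbf S$ and, together with $I$ and $F$, satisfies $\Sigma_{\mathrm{st}}$. We call $F$ *consistent* if every valid instance has a solution under $F$.

## 3 IRI Constructors as Equivalence Relations

**Definition 1 (Realizability).** A specification is *uniformly realizable* if it has a consistent interpretation. It is *instance-wise realizable* if every valid instance has a solution under some interpretation.

The first property implies the second, but not conversely. Take a relation $\mathit{Town}(\underline x,t)$, functional predicates $p$ and $q$, and the rules

$$\mathit{Town}(x,t)\wedge \mathit{Town}(y,t)\Rightarrow f(x)\xrightarrow{p}g(y),\qquad \mathit{Town}(y,t)\Rightarrow g(y)\xrightarrow{q}t .$$

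For each instance, we can name $g(y)$ after the town of $y$. No uniform choice exists, because two identifiers share a town in one instance and not in another.

A *ground term* is a constant or an expression $f(\mathbf a)$ with $\mathbf a\in C^n$. Its *sort* is $\mathit{Lit}$ or $f$, respectively. We extend $F$ to constants by the identity, and its *kernel* relates the ground terms with the same image. An equivalence on ground terms is *admissible* if it relates neither terms of different sorts nor distinct constants. The kernels of interpretations are exactly the admissible equivalences.

Each match $h$ of the body of a functional rule in $I$ produces an *edge* $(h(s),p,h(o))$. Two edges $(s,p,o)$ and $(s',p,o')$ of $I$ whose subjects have the same sort form a *fork* $(s,s';o,o')$. An equivalence is *closed for $I$* if it relates the objects of each fork of $I$ whose subjects it relates.

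**Lemma 1.** *An instance $I$ has a solution under $F$ iff the kernel of $F$ is closed for $I$.*

Let $\equiv_I$ be the least equivalence closed for $I$, and let $\equiv$ be the least equivalence closed for all valid instances.

**Lemma 2.** *A specification is uniformly realizable iff $\equiv$ is admissible. It is instance-wise realizable iff $\equiv_I$ is admissible for every valid $I$. Without source fds, the two properties coincide.*

## 4 Canonical Constructors

The *equality pattern* of a tuple is the partition of its positions by equal values.

**Definition 2 (Symmetric template).** A *symmetric template* for an $n$-ary constructor $f$ has finitely many labels $\ell$, each with a number $k_\ell\ge0$ and a permutation group $G_\ell$ on $\{1,\dots,k_\ell\}$. To each equality pattern $P$ of $n$-tuples it assigns a label $\ell$ and positions $i_1,\dots,i_{k_\ell}$ in distinct blocks of $P$. For $\mathbf a$ of pattern $P$, the IRI of $f(\mathbf a)$ is an injective encoding of $f$, $\ell$, and the $G_\ell$-orbit of $(a_{i_1},\dots,a_{i_{k_\ell}})$.

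The orbit can be represented by its lexicographically least member, as in Example 1. Evaluating the template therefore needs only comparisons between the arguments.

**Theorem 1.**

1. *Every uniformly realizable specification has a consistent interpretation by symmetric templates whose kernel is contained in the kernel of every consistent interpretation.*
2. *For every symmetric template of positive arity, there is a uniformly realizable specification with a constructor $f$ such that every consistent interpretation identifies exactly the same $f$-terms as the template.*

Hence external data sources never help to achieve consistency, and no smaller class of kernels is enough. The first part holds because $\equiv$ is invariant under renaming of constants. The second part uses an fd with an empty left-hand side.

Templates in R2RML correspond to a special case. A *projection* chooses a set $K_f$ of positions for each constructor $f$, and identifies two $f$-terms iff they agree on $K_f$. Call a specification *simple* if no relation occurs twice in a body, no two distinct rules are contentious, and no variable occurs twice in an object term.

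**Theorem 2.** *One can decide in polynomial time whether a specification has a consistent projection, and if so compute the finest one. A uniformly realizable specification has a consistent projection in each of these cases:*

1. *its schema has depth at most 1, and here instance-wise realizability is enough;*
2. *all its constructors have arity at most 1;*
3. *it is simple.*

The algorithm starts with all positions and removes those on which the chase shows that two contentious rules can disagree.

## 5 Uniform Realizability

Weak recursion in [4] concerns the *required* properties, with multiplicity $1$ or $+$, which create nodes. Realizability is governed by the functional properties, which merge nodes.

**Theorem 3.** *For every fixed schema $\mathbf S$, uniform realizability of specifications with target $\mathbf S$ has the following complexity.*

| Schema | With source fds | Without source fds |
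|---|---|---|
| depth at most 1 | in PTIME | in PTIME |
| finite depth at least 2 | PSPACE-complete | PSPACE-complete |
| infinite depth, not branching | EXPTIME-complete | PSPACE-complete |
| branching | EXPTIME-complete | EXPTIME-complete |

*The upper bounds also hold when $\mathbf S$ is part of the input and ranges over a row. The lower bounds need at most one fd, a key with one attribute. For constructors of bounded arity, the problem is in PTIME.*

The upper bounds compute $\equiv$ on the terms over a small set of constants. The lower bounds encode computations as merges. Without fds, two cycles in the schema are used to keep the merging rules from interfering with each other. A source key can do the same job, and then one cycle is enough.

## 6 Instance-wise Realizability

Uniform realizability is decidable because each fork may come from its own instance. If all forks must come from one instance, a key lets the source act as a memory shared by an unbounded chain of merges.

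**Theorem 4.** *Fix a schema $\mathbf S$. If its depth is at most 1, instance-wise realizability is in PTIME. Otherwise it is $\Pi^0_1$-complete, and hence undecidable. Hardness holds when the source is one ternary relation whose first attribute is a key and there are two unary constructors.*

The bug report schema of [4] has depth 2, through the reporter of a bug and the name of a user, so the theorem applies to it. For the same restricted specifications, uniform realizability is in PTIME by Theorem 2. Without source fds, Lemma 2 shows that the last column of Theorem 3 also describes instance-wise realizability.

## 7 Conclusion and Future Work

For fully-typed constant-free mappings, we described the constructors that can make a setting consistent and classified their existence for every deterministic ShEx schema. We did not treat constants in rules, overlapping ranges, or mappings that are not fully typed. Another open case lies between our two problems: the source only grows, and a constructor may read the current instance but can never change an IRI that it has issued.

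## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Suppose that $I$ has a solution, and take a fork with $F(s)=F(s')$. In the solution, this node has both $F(o)$ and $F(o')$ as successors for a predicate that is functional for its type. Hence $F(o)=F(o')$.

For the converse we complete the graph much as in [4]. Let $J$ consist of the facts required by the rules. Each node has exactly one type, because ranges are disjoint, and each triple has an object of the type required by $\mathbf S$. Two triples with the same subject and the same functional predicate come from a fork, so they are equal by closure.

Add a fresh node $n_T$ of type $T$ for each $T\in\mathcal T\cup\{\mathit{Lit}\}$, using a literal for $\mathit{Lit}$ and IRIs otherwise. For each old or new node $n$ of type $T$ and each $p::T'^\mu\in\delta(T)$ such that $n$ has no $p$-successor, add the triple $(n,p,n_{T'})$. After discarding isolated nodes, we have a solution. ∎

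### A.2 Proof of Lemma 2

Every equivalence contained in an admissible one is admissible, so the first two claims follow from Lemma 1. A pair in $\equiv$ is derived from finitely many forks, which come from finitely many instances. Without fds, their union $I$ is valid and has all these forks. The pair is then in $\equiv_I$, which proves the last claim. ∎

Call a specification *homogeneous* if contentious rules always have objects of the same sort. The instance in which each relation holds the single tuple $(a,\dots,a)$ is valid and matches every body. It shows that a non-homogeneous specification is not realizable in either sense.

Our algorithms test homogeneity first, and we assume it in their analysis. Under this assumption, the relation "same sort" is closed for every instance. Thus $\equiv$ is admissible iff it relates no two distinct constants.

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

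We use the following representation theorem [3]. Suppose that the permutations of $C$ act transitively on a set $X$, and that some element of $X$ is fixed by every permutation that fixes a certain finite subset of $C$ pointwise. Then $X$ is equivariantly isomorphic to $C^{(k)}/G$ for some $k$ and $G$. Here $C^{(k)}$ is the set of $k$-tuples of distinct constants, and $G$ is a group of permutations of their positions.

*Part 1.* By Lemmas 1 and 2, it suffices to show that an admissible $\equiv$ is the kernel of symmetric templates. Rules and fds contain no constants, so $\equiv$ is invariant under permutations of $C$. These permutations therefore act on the classes of $f$-terms. There are finitely many orbits, at most one per equality pattern, and the representation theorem applies to each. Take the orbits as labels, with the numbers and groups that it provides.

Fix a tuple $\mathbf a$ of pattern $P$. The class of $f(\mathbf a)$ lies in an orbit $\ell$ and corresponds to the $G_\ell$-orbit of some $(b_1,\dots,b_{k_\ell})$. Each $b_j$ occurs in $\mathbf a$, since otherwise swapping $b_j$ with a fresh constant would fix $\mathbf a$ and move the class. Choose $i_j$ with $b_j=a_{i_j}$. Every tuple of pattern $P$ is the image of $\mathbf a$ under a permutation, so the same positions describe its class.

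*Part 2.* Let the template have arity $n$. Whether it identifies $f(\mathbf a)$ and $f(\mathbf a')$ depends only on the pattern of the $2n$-tuple $(\mathbf a,\mathbf a')$. Use the schema $A\to\{p::B^1\}$, $B\to\{q::\mathit{Lit}^1\}$, a unary constructor $r$ of type $A$, and $f$ of type $B$. The source has a $2n$-ary relation $U$ with the fd $\emptyset\to\{1,\dots,2n\}$, so $U$ holds at most one tuple.

For each pattern $P$ of $2n$-tuples with $m\ge2$ blocks, let $(\mathbf x,\mathbf x')$ be a tuple of pattern $P$ over variables $y_1,\dots,y_m$. Put

$$\varphi_P=U(\mathbf x,\mathbf x')\wedge\bigwedge_{i\ne j}\ \bigwedge_{k}\big(K_{Pijk}(y_i,y_1)\wedge K_{Pijk}(y_j,y_k)\big),$$

where each $K_{Pijk}$ is a new relation whose first attribute is a key. In a valid instance, a match of $\varphi_P$ that identifies two variables identifies all of them. Conversely, every injective assignment is a match in some valid instance.

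If the template identifies pairs of pattern $P$, add the rules $\varphi_P\Rightarrow r(y_1)\xrightarrow{p}f(\mathbf x)$ and $\varphi_P\Rightarrow r(y_1)\xrightarrow{p}f(\mathbf x')$. Otherwise add $\varphi_P\Rightarrow f(\mathbf x)\xrightarrow{q}y_1$ and $\varphi_P\Rightarrow f(\mathbf x')\xrightarrow{q}y_2$. By Lemma 1, a consistent interpretation must identify the pairs of the first kind and separate those of the second kind.

It remains to check that the template, with $r$ injective, is consistent. If the tuple in $U$ is $(a,\dots,a)$, there is at most one $p$-edge and one $q$-edge. Otherwise only the two rules for the pattern of this tuple can fire, each with one match, and closure holds by construction. ∎

### B.2 Proof of Theorem 2

Start with every $K_f$ containing all positions, and repeat the following step until no contentious pair changes anything. Take two contentious rules, renamed apart, with subjects $f(\mathbf x)$ and $f(\mathbf x')$. Identify $x_i$ with $x_i'$ for $i\in K_f$, and chase the two bodies together.

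- If the objects are variables that have not been identified, reject.
- If the objects are $g(\mathbf z)$ and $g(\mathbf z')$, remove from $K_g$ each $i$ such that $z_i$ and $z'_i$ have not been identified.

This takes polynomial time. Every consistent projection $(L_f)$ satisfies $L_f\subseteq K_f$ throughout. Indeed, the chased bodies give a valid instance with a fork whose subjects agree on $K_f$, hence on $L_f$. Its objects must then agree on $L_g$, or be equal if they are constants. This also shows that rejection is correct. If the algorithm stops without rejecting, the projection $(K_f)$ is closed for all valid instances, so it is the finest consistent one.

*Case 1.* Keep all positions of the constructors whose type has a functional constraint to $\mathit{Lit}$, and no position of the others. Consider a fork of a valid $I$ whose subjects are identified. If its objects are constants, its subjects are equal, so its objects are equal because $\equiv_I$ is admissible. Otherwise, since the depth is at most 1, the objects have a constructor of which no position is kept. They are therefore identified.

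*Case 2.* An equivalence on $C$ that is invariant under permutations is either equality or the full relation. So $\equiv$ is itself the kernel of a projection.

*Case 3.* We show that terms identified by the current $(K_f)$ are always related by $\equiv$, and that the algorithm does not reject. A step involves two copies of one rule $\varphi\Rightarrow s\xrightarrow{p}o$ with $s=f(\mathbf x)$. Let $V$ be the closure of $\{x_i:i\in K_f\}$ under the fds, read on the atoms of $\varphi$. As no relation occurs twice in $\varphi$, the chase identifies exactly the variables of $V$ with their copies.

For the same reason, if $h$ and $h'$ agree on $V$ and differ on every other variable, then $h(\varphi)\cup h'(\varphi)$ is valid. By induction $h(s)\equiv h'(s)$, and so $h(o)\equiv h'(o)$. A rejection would thus make $\equiv$ relate two distinct constants.

Suppose that $o=g(\mathbf z)$, and let $L=\{i:z_i\in V\}$. As $\mathbf z$ has no repetitions, $\equiv$ relates any two $g$-terms that agree exactly on $L$. Passing through a term with fresh values outside $L$, it relates any two that agree on $L$. Finally, let $\mathbf a$ and $\mathbf b$ agree on the new set $K_g\cap L$, and let $\mathbf c$ equal $\mathbf a$ on $K_g$ and $\mathbf b$ elsewhere. Then $g(\mathbf a)\equiv g(\mathbf c)\equiv g(\mathbf b)$. ∎

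## C Proof of Theorem 3

### C.1 Upper Bounds

The first row follows from Theorem 2. For the others, let $n\ge1$ bound the arities of the constructors. Fix $C_0\subseteq C$ of size $4n$, and let $\mathcal G_0$ be the set of ground terms over $C_0$. Its size is $N\le 4n+|\mathcal F|(4n)^n$.

Call a fork *possible* if it occurs in some valid instance. This can be tested in polynomial time. For each contentious pair, match the heads with the four given terms, chase the two bodies, and check that no two distinct constants are equated.

Let $\equiv_0$ be the least equivalence on $\mathcal G_0$ closed under the possible forks with terms in $\mathcal G_0$.

**Lemma 3.** *The restriction of $\equiv$ to $\mathcal G_0$ is $\equiv_0$.*

*Proof.* Clearly $\equiv_0$ is contained in $\equiv$ and is invariant under permutations of $C_0$. Put $t\approx t'$ if $\lambda(t)\equiv_0\lambda(t')$ for a permutation $\lambda$ of $C$ that moves both terms into $\mathcal G_0$. By invariance, the choice of $\lambda$ does not matter. Any four terms can be moved into $\mathcal G_0$ together, so $\approx$ is an equivalence closed under all possible forks. It therefore contains $\equiv$, and its restriction to $\mathcal G_0$ is $\equiv_0$. ∎

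By invariance of $\equiv$, it remains to decide whether $\equiv_0$ relates two distinct constants. Computing $\equiv_0$ takes time polynomial in $N$ and the input size. This gives EXPTIME in general and PTIME for bounded arity.

*Finite depth.* On the terms of a given sort, $\equiv_0$ is connectivity in the undirected graph that joins $o$ and $o'$ for each possible fork $(s,s';o,o')$ with $s\equiv_0s'$. Decide connectivity by Savitch's procedure, testing edges by recursive calls. Starting from $\mathit{Lit}$, each call moves one edge backwards in the functional graph. There are at most $|\mathcal T|+1$ levels, and each uses polynomial space.

*No fds, not branching.* The possible forks over $\mathcal G_0$ are now the forks of the instance $I_0$ of all facts over $C_0$. Define an undirected graph $H$ as follows. Its vertices are the pairs $(t,\pi)$, where $t\in\mathcal G_0$ and $\pi$ is a path of length at most $N$ from the type of $t$ to $\mathit{Lit}$ in the functional graph. For each edge $(s,p,o)$ of $I_0$, join $(o,\pi)$ and $(s,p\pi)$ whenever both are vertices. We claim that constants $a,b$ satisfy $a\equiv_0b$ iff $(a,\varepsilon)$ and $(b,\varepsilon)$ are connected in $H$.

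For the $\Rightarrow$ direction, compute $\equiv_0$ in rounds, starting from equality. Each round merges the objects of all forks whose subjects are already related, and at most $N$ rounds are needed. By induction on $k$, if $t$ and $t'$ are related after $k$ rounds, then $(t,\pi)$ and $(t',\pi)$ are connected for every path $\pi$ from their type to $\mathit{Lit}$ of length at most $N-k$. The inductive step passes from $(o,\pi)$ to $(s,p\pi)$, then to $(s',p\pi)$, and then to $(o',\pi)$.

For the $\Leftarrow$ direction, take a walk from $(t,\pi)$ to $(t',\pi)$ along which all paths have length at least $|\pi|$. We show $t\equiv_0t'$ by induction on its length, the empty walk being trivial. If an inner vertex has the path $\pi$, split the walk there. Otherwise it has the form $(t,\pi),(s,p\pi),\dots,(s',p\pi),(t',\pi)$, and $s\equiv_0s'$ by induction. Then $s$ and $s'$ have the same sort, so $(s,s';t,t')$ is a fork and $t\equiv_0t'$.

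In a schema that is not branching, each vertex has at most one outgoing edge inside its component. A path is thus determined by its first vertex, its edges between components, and the number of steps taken in each component. With these numbers in binary, the vertices of $H$ have polynomial size, and adjacency is decidable in polynomial space. So connectivity in $H$ is in PSPACE.

### C.2 An Intermediate Problem

An *implication system* of width $m$ is a finite set of implications $\alpha\sim\alpha'\to\beta\sim\beta'$. Here $\alpha,\alpha',\beta,\beta'$ are $m$-tuples of bits and variables. The system defines the least equivalence $\sim$ on $\{0,1\}^m$ that satisfies each implication under all assignments of bits to its variables.

The system is *unconditional* if always $\alpha=\alpha'$. It is *rigid* if, for each implication and any two assignments $h,h'$ of its variables, $h=h'$ whenever one of $h(\alpha),h(\alpha')$ is related by $\sim$ to one of $h'(\alpha),h'(\alpha')$.

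**Lemma 4.** *Given a system and $\gamma,\gamma'\in\{0,1\}^m$, deciding $\gamma\sim\gamma'$ is PSPACE-hard for unconditional systems and EXPTIME-hard for rigid systems.*

*Proof.* Take a polynomial-space machine with a binary tape and an input word. Encode configurations by the state, the head position, and the tape. For each state, head position, and scanned bit, the matching configurations are described by a tuple $w$ with one variable for every other cell. Each successor is described by a tuple with the same variables.

Let the machine be deterministic, with a unique accepting configuration $\gamma'$ that has no successor. Let $\gamma$ be the initial configuration. Use $w\sim w\to w\sim w_1$ for each $w$ with successor $w_1$. By determinism, a configuration leads to $\gamma'$ iff its successor does. Hence $\gamma\sim\gamma'$ iff the machine accepts.

Now let the machine be alternating, which captures EXPTIME [9], with two successors for each universal configuration. Its accepted configurations form the least set closed under polynomially many facts $w_j$ and clauses $w_j\leftarrow w_{j,1},w_{j,2}$. For existential steps we take $w_{j,1}=w_{j,2}$. The three tuples of a clause have the same variables $\mathbf y$.

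Use bit strings $\langle c,i\rangle$, for configurations $c$ and $i\in\{0,1\}$, and $\langle j,\mathbf y,i\rangle$, for $i\in\{0,1,2\}$. They are tagged and padded to a common width. A fact gives $\langle w_j,0\rangle\sim\langle w_j,0\rangle\to\langle w_j,0\rangle\sim\langle w_j,1\rangle$. A clause gives

$$\begin{aligned}
\langle w_{j,1},0\rangle\sim\langle w_{j,1},1\rangle&\to\langle j,\mathbf y,0\rangle\sim\langle j,\mathbf y,1\rangle,\\
\langle w_{j,2},0\rangle\sim\langle w_{j,2},1\rangle&\to\langle j,\mathbf y,1\rangle\sim\langle j,\mathbf y,2\rangle,\\
\langle j,\mathbf y,0\rangle\sim\langle j,\mathbf y,2\rangle&\to\langle w_j,0\rangle\sim\langle w_j,1\rangle.
\end{aligned}$$

Consider the equivalence generated by the pairs $\langle c,0\rangle,\langle c,1\rangle$ with $c$ accepted, and the pairs $\langle j,\mathbf b,i-1\rangle,\langle j,\mathbf b,i\rangle$ with $i\in\{1,2\}$ and $w_{j,i}[\mathbf b]$ accepted. It satisfies all implications, and it is contained in $\sim$ by induction on acceptance. So it equals $\sim$.

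The machine therefore accepts iff $\langle c_0,0\rangle\sim\langle c_0,1\rangle$ for the initial configuration $c_0$. Related strings differ only in their last component, and each side of a premise contains all variables of its implication. So the system is rigid. ∎

### C.3 Lower Bounds

For each fixed schema we build, in polynomial time, a specification that is uniformly realizable iff $\gamma\not\sim\gamma'$. This suffices because PSPACE and EXPTIME are closed under complement. We write $\top$ for the body that puts each head variable in a unary relation $D$ without fds.

*Rules along paths.* For a path $\pi=p_1\cdots p_k$ of the functional graph, $\varphi\Rightarrow f(\mathbf x)\xrightarrow{\pi}g(\mathbf z)$ abbreviates the rules

$$\varphi\Rightarrow f(\mathbf x)\xrightarrow{p_1}e_1(\mathbf z),\qquad \top\Rightarrow e_i(\mathbf w)\xrightarrow{p_{i+1}}e_{i+1}(\mathbf w)\quad(1\le i<k).$$

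Here $\mathbf w$ consists of distinct variables and $e_k=g$. The other $e_i$ are auxiliary constructors of the intermediate types, which depend only on $f$ and $\pi$. For a literal object, the $e_i$ are unary and $e_k(w)$ means $w$.

Distinct paths used from the same constructor will begin with distinct predicates, and each will have one object sort. We may then treat paths as predicates, for two reasons. First, $\equiv$ is closed under forks along paths, because adding $D$-facts preserves validity. Second, an admissible equivalence closed under such forks extends to a closed one on the auxiliary terms, by copying to each $e_i$ the equivalence of the object sort.

*Coding of bits.* Take two new variables $u,v$. For a tuple $\alpha$, let $\hat\alpha$ be $(u,v)$ followed by $\alpha$, with $0$ replaced by $u$ and $1$ by $v$.

For constants $a\ne b$, the *value* of $(a,b,c_1,\dots,c_m)$ is the bit string with $1$ exactly where $c_i=b$. If $h(u)\neq h(v)$, the value of $h(\hat\alpha)$ is $h^*(\alpha)$, where $h^*(y)=1$ iff $h(y)=h(v)$. The *standard interpretation* of an $(m+2)$-ary constructor identifies two terms iff they have the same first two arguments $a,b$ and either $a=b$ or their values are related by $\sim$.

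Each construction has a constructor $g^*$, a path $\rho$ from its type to $\mathit{Lit}$, and the *goal rules*

$$\top\Rightarrow g^*(\hat\gamma)\xrightarrow{\rho}u,\qquad \top\Rightarrow g^*(\hat\gamma')\xrightarrow{\rho}v.$$

All its other rules pass the first two arguments unchanged from subject to object. Fix constants $a\neq b$. For a bit string $c$, let $g[c]$ be the term $g(\hat c)$ with $u=a$ and $v=b$. We verify two properties.

- **(A)** $c\sim c'$ implies $g^*[c]\equiv g^*[c']$.
- **(B)** Under the standard interpretation, closure holds for the forks of the other rules whose subjects have distinct first two arguments.

These properties finish the proof. If $\gamma\sim\gamma'$, then (A) and the goal rules give $a\equiv b$. If $\gamma\not\sim\gamma'$, the standard interpretation is consistent. Indeed, take a fork with identified subjects. If their first two arguments are equal, the objects are identified. If not, then either (B) applies, or the fork comes from the goal rules. In the latter case both edges come from the same goal rule, since $\gamma\not\sim\gamma'$, and so they have the same object.

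*Depth at least 2, no fds.* Take an unconditional system and a path $A\xrightarrow{p}B\xrightarrow{q}\mathit{Lit}$. Let $g^*=g$ have type $B$, and let $\rho=q$. For the $j$-th implication, with variables $\mathbf y$, take a constructor $r_j$ of type $A$ and the rules

$$\top\Rightarrow r_j(u,v,\mathbf y)\xrightarrow{p}g(\hat\beta),\qquad \top\Rightarrow r_j(u,v,\mathbf y)\xrightarrow{p}g(\hat\beta').$$

The equivalence $\{(c,c'):g[c]\equiv g[c']\}$ satisfies all implications, which gives (A). For (B), we interpret the $r_j$ injectively and use the standard interpretation only for $g$. Two edges with the same subject then use the same assignment $h$. Their objects have values among $h^*(\beta)$ and $h^*(\beta')$, which are related by $\sim$.

*Infinite depth, one key.* Take any implication system. Choose a simple cycle of the functional graph and a vertex $T$ on it that is nearest to $\mathit{Lit}$. Let $\pi$ be the cycle read from $T$, and let $\rho$ be a shortest path from $T$ to $\mathit{Lit}$. Their first edges differ by the choice of $T$, so their first predicates differ by determinism.

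Let $g^*=g$ have type $T$, and let $K$ be a relation whose first attribute is a key. For each implication, add

$$K(\hat\alpha,\hat\alpha',\hat\beta,\hat\beta')\Rightarrow g(\hat\alpha)\xrightarrow{\pi}g(\hat\beta),\qquad K(\hat\alpha,\hat\alpha',\hat\beta,\hat\beta')\Rightarrow g(\hat\alpha')\xrightarrow{\pi}g(\hat\beta').$$

An instance with a single $K$-fact is valid. Hence $\{(c,c'):g[c]\equiv g[c']\}$ again satisfies all implications, which gives (A).

For (B), two $\pi$-edges with identified subjects have the same first argument, so they come from the same $K$-fact. Whichever rules match this fact, it yields only two edges: from its first block to its third, and from its second block to its fourth. If the two edges of the fork differ, they are these two. The values of the four blocks then instantiate an implication whose premise holds. So its conclusion holds, and the objects are identified.

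*Branching, no fds.* Take a rigid system with $k$ implications. Since the schema is branching, some type $T$ has two closed paths $\pi_0,\pi_1$ that begin with distinct predicates. Let $\rho$ be any path from $T$ to $\mathit{Lit}$. Take constructors $g_1,\dots,g_{k+1}$ of type $T$, with $g^*=g_{k+1}$. For the $j$-th implication, add

$$\top\Rightarrow g_j(\mathbf w)\xrightarrow{\pi_1}g_{j+1}(\mathbf w),\qquad \top\Rightarrow g_j(\hat\alpha)\xrightarrow{\pi_0}g_1(\hat\beta),\qquad \top\Rightarrow g_j(\hat\alpha')\xrightarrow{\pi_0}g_1(\hat\beta'),$$

where $\mathbf w$ consists of distinct variables. The $\pi_1$-rules carry related $g_1$-terms to related $g_j$-terms for every $j$. So $\{(c,c'):g_1[c]\equiv g_1[c']\}$ satisfies all implications, and (A) follows.

For (B), the $\pi_1$-forks are immediate. Take two $\pi_0$-edges with identified subjects of sort $g_j$, produced by assignments $h_1$ and $h_2$. Rigidity gives $h_1^*=h_2^*$ on the variables of the $j$-th implication. If both edges come from the same rule, their objects have the same value. Otherwise the premise of the implication holds under $h_1^*$, and hence so does its conclusion. In both cases the objects are identified.

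The first construction gives all the PSPACE lower bounds of the table, and the other two give the EXPTIME lower bounds. ∎

## D Proof of Theorem 4

For depth at most 1, the claim follows from case 1 of Theorem 2. In general, $\equiv_I$ is computable, since its nontrivial classes contain only terms from the finitely many edges of $I$. Enumerating the valid instances shows that the problem is in $\Pi^0_1$.

For hardness, fix a path $A\xrightarrow{p}B\xrightarrow{q}\mathit{Lit}$ and unary constructors $f$ of type $A$ and $g$ of type $B$. We reduce from non-halting on the blank tape. The machine is deterministic and has a two-way infinite binary tape with blank $0$. It has an initial state $\theta_0$ and a halting state $\theta_h$, and transitions are defined exactly for the states other than $\theta_h$. States are coded by distinct bit strings of length $k$.

A configuration $(\theta,L,R)$ consists of a state and two arbitrary infinite bit sequences. They list the cells to the left of the head, and the cells from the head onwards.

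The source relation is $\mathit{Cell}(\underline{\mathit{id}},\mathit{entry},\mathit{next})$. In atoms, the bits $0$ and $1$ stand for the variables $u$ and $v$. For a state $\theta$ with code $d_1\cdots d_k$, let $(w_1,\dots,w_{k+3})=(u,v,d_1,\dots,d_k,l)$ and put

$$\mathit{Conf}_\theta(c,l,r)=\mathit{Cell}(c,w_1,x_1)\wedge \mathit{Cell}(x_1,w_2,x_2)\wedge\dots\wedge \mathit{Cell}(x_{k+2},w_{k+3},r).$$

The $x_i$ are fresh in each occurrence, while $u$ and $v$ are shared.

Consider a transition that reads $i$ in state $\theta$, writes $j$, and enters $\theta'$. If it moves right, take the body

$$\mathit{Conf}_\theta(c,l,r)\wedge \mathit{Cell}(r,i,r')\wedge \mathit{Cell}(l',j,l)\wedge \mathit{Conf}_{\theta'}(c',l',r').$$

If it moves left, take for each bit $d$ the body

$$\mathit{Conf}_\theta(c,l,r)\wedge \mathit{Cell}(r,i,r_1)\wedge \mathit{Cell}(l,d,l')\wedge \mathit{Cell}(r_2,j,r_1)\wedge \mathit{Cell}(r',d,r_2)\wedge \mathit{Conf}_{\theta'}(c',l',r').$$

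Each such body $\varphi$ gives the two rules $\varphi\Rightarrow f(c)\xrightarrow{p}g(c)$ and $\varphi\Rightarrow f(c)\xrightarrow{p}g(c')$. Finally, add the *start rule* and the *halt rule*

$$\mathit{Conf}_{\theta_0}(c,z,z)\wedge \mathit{Cell}(z,u,z)\Rightarrow g(c)\xrightarrow{q}u,\qquad \mathit{Conf}_{\theta_h}(c,l,r)\Rightarrow g(c)\xrightarrow{q}v.$$

*Suppose that the machine halts after $t$ steps.* Choose constants $a\ne b$ for $u$ and $v$. Begin with a fact $\mathit{Cell}(z,a,z)$, which represents both halves of the blank tape. Follow the run, adding cells with fresh identifiers for the tape symbols pushed and for the configurations $c_0,\dots,c_t$. The resulting instance $I$ is valid. The transition rules give $g(c_0)\equiv_I\dots\equiv_I g(c_t)$, and the start and halt rules then give $a\equiv_Ib$. So the specification is not instance-wise realizable.

*Suppose that the machine does not halt,* and let $I$ be any valid instance. By the key, following the $\mathit{next}$ pointers from a constant $x$ gives a unique finite or infinite sequence of entries $\mathit{seq}(x)$.

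Let $\mathit{seq}(c)$ have at least $k+3$ entries and begin with $a,b$. If $a\ne b$, decode an entry as $1$ when it equals $b$ and as $0$ otherwise. If the next $k$ entries decode to a state $\theta$, we say that $c$ *denotes* $(\theta,L,R)$. Here $L$ is the decoding of $\mathit{seq}(l)$, where $l$ is entry number $k+3$, and $R$ is the decoding of the entries after it. Finite sequences are padded with zeros.

Interpret $f$ injectively. Let the IRI of $g(c)$ encode $(a,a)$ if $a=b$. If $c$ denotes a configuration, let it encode $a$, $b$, and whether the machine halts from that configuration. The other $g$-terms occur in no edge, and we interpret them arbitrarily.

In every match of a transition body, $\mathit{seq}(c)$ and $\mathit{seq}(c')$ begin with the same $a,b$. If $a\neq b$, then $c'$ denotes the successor of the configuration denoted by $c$, so the machine halts from both or from neither. Hence all $p$-edges leaving $f(c)$ lead to terms with the same IRI as $g(c)$.

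Now take two $q$-edges with identified subjects. Their subjects share $a$ and $b$. If $a=b$, their objects are equal. If $a\ne b$, a subject of the start rule denotes the initial configuration, from which the machine does not halt, while a subject of the halt rule denotes a halted configuration. So both edges come from the same rule and have the same object.

The kernel of this interpretation is therefore closed for $I$, and $I$ has a solution by Lemma 1. Thus the specification is instance-wise realizable iff the machine does not halt. ∎
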